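\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}_2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Sharp Approximation Ratios for Greedy Martingale Transport]{Sharp Approximation Ratios for Greedy Martingale Transport with Power Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For discrete marginals, the left-monotone martingale transport plan is computed by a greedy algorithm which splits each atom between its nearest available neighbours. This plan is optimal under the martingale Spence Mirrlees condition. We ask how good it is for the payoffs $|y-x|^p$, which violate the condition. We prove that it is within a constant factor $K_p$ of the lower price bound for $1<p<2$ and of the upper price bound for $p>2$, and we determine the best constant for every $p$. The result holds for any order in which the atoms are processed and, for general marginals, for every shadow coupling. No such constant exists for $p\le 1$. Among payoffs between linear and quadratic growth we characterize those which admit a constant. We also identify $K_p$, $1<p<2$, as the competitive ratio of online martingale transport. The proofs rest on a recursive construction of subhedging strategies, which we illustrate in an example.
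\end{abstract}
\maketitle

\noindent{\small\textsc{Key words}: martingale optimal transport; greedy algorithm; left-monotone transport plan; shadow coupling; approximation ratio}

\section{Introduction}
Call prices for two maturities determine the distributions of the asset prices $X$ and $Y$ at these dates, but leave their joint distribution open. An option which depends on both prices therefore has a whole interval of consistent values. The study of such intervals goes back to \cite{Ho}. Following \cite{BHP}, their endpoints are found by optimizing the expected payoff over all martingales with the given marginals.

For one class of payoffs the optimizer is well understood. If the payoff satisfies the martingale Spence Mirrlees condition of \cite{HT}, the upper price bound is attained by the left-monotone transport plan, also called the left-curtain coupling, of \cite{BJ16}. B\"auerle and Schmithals \cite{BS} treat discrete marginals by elementary means. They compute this plan with an algorithm which repeatedly splits the smallest remaining atom of the first marginal between its two nearest neighbours in what is left of the second. The algorithm needs fewer steps than there are atoms, and it never looks at the payoff. Processing the mass in other orders leads to the shadow couplings of \cite{BJ21}.

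The power payoffs $|y-x|^p$ with $p\neq2$ lie outside this class. For the forward start straddle, $p=1$, the maximizer is studied in \cite{HN}, and the minimizer is constructed under a dispersion assumption in \cite{HK}. The optimizers in general change with $p$, see \cite{JS}, and numerically one falls back on a general linear program as in \cite{GO}. The closest earlier work on explicit plans with a guaranteed value is due to Jourdain and Margheriti. In \cite{JM20} they construct plans for which the expectation of $|Y-X|$ is at most twice the Wasserstein distance of the marginals, and hence at most twice the minimum. For $p>1$ they prove in \cite{JM22} an upper estimate which involves a moment of the second marginal. It does not compare the value of the plan with the minimum.

In this paper we ask how far from optimal the greedy algorithm of \cite{BS} can be for power payoffs. We show that it loses only a constant factor, whatever the marginals and the order of the atoms, and we compute this factor exactly. For instance, the expectation of $|Y-X|^{3/2}$ under a greedy plan is at most $(5+3\sqrt3)/4\approx2.55$ times the minimum, and the expectation of $|Y-X|^3$ is at least $2\sqrt{10}-6\approx0.32$ times the maximum. Neither number can be improved. One and the same plan works for all $p>1$, and the result extends to all shadow couplings of general marginals. For $1<p<2$ we are not aware of an earlier constant factor guarantee for any explicit martingale transport plan. For $p>2$ a factor $1/2$ follows from known results if one may choose the better of two particular plans, see Remark \ref{rem:other}, but this gives no information on a single plan.

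The two-neighbour rule is also known in online matching on the line. Its randomized form is the harmonic algorithm, for which Gupta and Lewi \cite{GL} prove a logarithmic competitive ratio with respect to the distance cost. In that problem no algorithm has a constant ratio \cite{PS}. A greedy rule for classical transport with concave costs is analyzed in \cite{OS}. Our proof follows the usual pattern of dual fitting: from the greedy plan we build a feasible dual solution of comparable value. We do this separately for each length scale. The only property of the plan which we use is that the intervals over which it spreads mass do not cross, a structure which comes from \cite{BJ16,BJ21}.

Section \ref{sec:prel} fixes the notation. Section \ref{sec:greedy} describes the greedy algorithm and introduces nested plans. In Section \ref{sec:hedge} we construct the subhedging strategies, and in Section \ref{sec:bounds} we derive the main result, Theorem \ref{thm:main}. Section \ref{sec:online} deals with the online problem, and Section \ref{sec:example} works through an example.

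\section{Preliminary Results and the Problem}\label{sec:prel}
All measures on $\R$ which serve as marginals are finite and have a finite first moment. We write $\mu\le_c\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for all convex $f$. It is well known that this holds if and only if $\mu$ and $\nu$ have the same mass and first moment and $C_\mu\le C_\nu$, where $C_\mu(k):=\int(x-k)^+\mu(dx)$.

For probability measures $\mu\le_c\nu$, let $\M(\mu,\nu)$ be the set of martingale transport plans. These are the distributions $\Q$ of pairs $(X,Y)$ with $X\sim\mu$, $Y\sim\nu$ and $\E_\Q[Y\mid X]=X$. The set is not empty by \cite{St}. We consider the price bounds
\[
\underline P_p(\mu,\nu):=\inf_{\Q\in\M(\mu,\nu)}\E_\Q|Y-X|^p,\qquad
P_p(\mu,\nu):=\sup_{\Q\in\M(\mu,\nu)}\E_\Q|Y-X|^p .
\]
More generally, for $\Psi:[0,\infty)\to[0,\infty)$ we consider the payoff
\[
c_\Psi(x,y):=|y-x|\,\Psi(|y-x|).
\]
If $\nu$ has a finite second moment, the case $p=2$ is trivial, because
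\begin{equation}\label{eq:var}
\E_\Q(Y-X)^2=\int y^2\nu(dy)-\int x^2\mu(dx)\quad\text{for all }\Q\in\M(\mu,\nu).
\end{equation}

The plans in this paper are assembled from two-point distributions.

\begin{definition}
A \emph{split} is a triple $s=(a,x,b)$ with $a<x<b$ or with $a=x=b$. In the second case it is called \emph{trivial}. We put
\[
I(s):=(a,b),\qquad u(s):=\max\{x-a,b-x\},\qquad v(s):=\min\{x-a,b-x\},
\]
and we denote by $\kappa_s$ the probability measure on $\{a,b\}$ with mean $x$.
\end{definition}

When the split is clear from the context we write $u$ and $v$. A nontrivial split moves the distance $u$ with probability $v/(u+v)$ and the distance $v$ with probability $u/(u+v)$. Hence $\kappa_s$ has variance $uv$, and
\begin{equation}\label{eq:splitcost}
\int c_\Psi(x,y)\,\kappa_s(dy)=\frac{uv}{u+v}\big(\Psi(u)+\Psi(v)\big).
\end{equation}

\section{The Greedy Algorithm and Nested Transport Plans}\label{sec:greedy}
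We call a measure discrete if it has finite support. Let $\mu\le_c\nu$ be discrete with $N$ and $M$ atoms respectively.

\medskip
\noindent{\bf Algorithm (transport plan):} Start with $\Q=0$ and repeat the following until $\mu=0$.
\begin{enumerate}
\item Choose any atom $x$ of $\mu$.
\item Let $a$ be the largest atom of $\nu$ with $a\le x$, let $b$ be the smallest atom of $\nu$ with $b\ge x$, and put $s:=(a,x,b)$.
\item Let $w$ be the largest number with $w\delta_x\le\mu$ and $w\kappa_s\le\nu$. Add $w\,\delta_x\otimes\kappa_s$ to $\Q$, and replace $\mu$ and $\nu$ by $\mu-w\delta_x$ and $\nu-w\kappa_s$.
\end{enumerate}

If $x$ is always the smallest atom, this is the algorithm of \cite[Sec.~5]{BS}, and the result is the left-monotone plan $\Q_l$. If $x$ is always the largest atom, we obtain the right-monotone plan $\Q_r$. All orders share the following property.

\begin{definition}\label{def:nested}
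A family of open intervals is \emph{nested} if any two of its members are disjoint or one contains the other. A family $S$ of splits is nested if $\{I(s):s\in S\}$ is nested. For arbitrary marginals, a plan $\Q\in\M(\mu,\nu)$ is nested if there is a random split $\sigma=(A,X,B)$ with values in a nested family such that $\Q=\E[\delta_X\otimes\kappa_\sigma]$.
\end{definition}

The fact that the algorithm may start from any atom also follows from the associativity of shadows \cite[Thm.~4.8]{BJ16}. We include a direct argument.

\begin{lemma}\label{lem:greedy}
Each round of the algorithm is well defined and preserves the relation $\mu\le_c\nu$, also if $w$ is replaced by a smaller positive number. The algorithm stops after at most $N+M-1$ rounds with a nested martingale transport plan.
\end{lemma}

\begin{proof}
If $\mu\le_c\nu$, the atoms of $\mu$ lie in the convex hull of those of $\nu$. So $s$ exists and $w>0$. The new measures $\mu',\nu'$ again have equal mass and first moment. Outside $I(s)$ we have $C_{\kappa_s}=C_{\delta_x}$, and therefore $C_{\nu'}-C_{\mu'}=C_\nu-C_\mu\ge0$ there. On $[a,b]$ the function $C_{\nu'}$ is affine, since $\nu'(I(s))=0$. Thus $C_{\nu'}-C_{\mu'}$ is concave on $[a,b]$ and nonnegative at both endpoints. This proves $\mu'\le_c\nu'$.

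Every round removes an atom of $\mu$ or $\nu$, and the last round removes one of each. This gives the bound on the number of rounds. Each nonempty $I(s)$ is a connected component of the complement of the current support of $\nu$. These complements increase, so the intervals are nested. We take for $\sigma$ the split of a random round, where each round has its $w$ as probability.
\end{proof}

For general marginals we use the following result of Beiglb\"ock and Juillet \cite[Thm.~1.1 and Prop.~2.7]{BJ21}. Let $(U,X)$ be any pair with $U$ uniform on $[0,1]$ and $X\sim\mu$. Then there are closed sets $R_r\subset\R$, decreasing in $r\in[0,1]$, such that
\[
\sigma:=\big(\max(R_U\cap(-\infty,X]),\ X,\ \min(R_U\cap[X,\infty))\big)
\]
is almost surely well defined and $\E[\delta_X\otimes\kappa_\sigma]\in\M(\mu,\nu)$. This plan is called the \emph{shadow coupling} associated with the distribution of $(U,X)$. It is the left-curtain coupling if $X$ is a nondecreasing function of $U$, and the sunset coupling if $X$ and $U$ are independent.

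\begin{lemma}
Every shadow coupling is nested.
\end{lemma}

\begin{proof}
The interval $I(\sigma)$ is empty or a connected component of $\R\setminus R_U$, and the sets $\R\setminus R_r$ increase with $r$.
\end{proof}

\section{An Algorithm for the Construction of a Subhedging Strategy}\label{sec:hedge}
Throughout this section we fix a length $L>0$ and consider the payoff
\[
c_L(x,y):=\min\{(y-x)^2,\ L|y-x|\}.
\]
Our strategies buy a European option $f(X)$, sell $f(Y)$ and hold $h(X)$ shares between the two dates. The function $f$ will be made of parabolas $g_{a,b}(y):=(y-a)(b-y)$, $y\in\R$.

\begin{definition}
An \emph{arch function} is a function $f=\max\{0,g_{a_1,b_1},\dots,g_{a_k,b_k}\}$ with $k\ge0$ and $0<b_i-a_i\le L$ for all $i$.
\end{definition}

\begin{lemma}\label{lem:sub}
An arch function $f$ is $L$-Lipschitz and has values in $[0,L^2/4]$. Moreover, there is a function $h:\R\to[-L,L]$ such that
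\begin{equation}\label{eq:sub}
f(x)-f(y)+h(x)(y-x)\le c_L(x,y)\quad\text{for all }x,y\in\R .
\end{equation}
\end{lemma}

\begin{proof}
The first statement holds for each $g_{a_i,b_i}^+$ and thus for $f$. If $f(x)=0$, take $h(x)=0$. Otherwise $f(x)=g_{a,b}(x)$ for one of the parabolas, where $\alpha:=x-a>0$, $\beta:=b-x>0$ and $\alpha+\beta\le L$. Put $h(x):=\beta-\alpha$ and $d:=y-x$. From
\[
f(y)\ge g_{a,b}(y)=f(x)+h(x)d-d^2
\]
we see that the left side of \eqref{eq:sub} is at most $d^2$. This settles the case $|d|\le L$. If $d>L$, then $f(y)\ge0$ bounds the left side by
\[
\alpha\beta+(\beta-\alpha)d=\beta d+\alpha(\beta-d)\le Ld .
\]
The case $d<-L$ is symmetric.
\end{proof}

The price of the strategy is $\int f\,d\mu-\int f\,d\nu$. Under a nested plan, a split $s=(a,x,b)$ contributes
\[
J_f(s):=f(x)-\int f\,d\kappa_s
\]
to this price. We will make each contribution at least
\begin{equation}\label{eq:gamma}
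\gamma_L(s):=u\big(\min\{u+v,L\}-\min\{u,L\}\big)=
\begin{cases}uv,& u+v\le L,\\ u(L-u)^+,& u+v>L.\end{cases}
\end{equation}
For trivial splits both quantities vanish.

Let $S$ be a finite nonempty nested family of nontrivial splits, and let $Z$ be the set of all points $a,x,b$ which occur in $S$. Among the nested families of nonempty open intervals with endpoints in $Z$, choose a maximal one, $\mathcal T$, which contains $I(s)$ for all $s\in S$. By maximality, $\mathcal T$ contains the interval $(\min Z,\max Z)$, which we call the \emph{root}. It also contains the intervals between consecutive points of $Z$, which we call \emph{leaves}. The next lemma shows that $\mathcal T$ is a binary tree.

\begin{lemma}\label{lem:tree}
If $I=(a,b)\in\mathcal T$ is not a leaf, there is a point $z\in Z\cap I$ with $(a,z),(z,b)\in\mathcal T$. Every member of $\mathcal T$ which is strictly contained in $I$ lies in one of these two intervals, the \emph{children} of $I$.
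\end{lemma}

\begin{proof}
Say that two intervals cross if they intersect and neither contains the other. Let $z$ be the largest point of $Z\cap I$ with $(a,z)\in\mathcal T$. It exists because $\mathcal T$ contains the leaves. Suppose that $(a',b')\in\mathcal T$ crosses $(z,b)$. If $z<a'<b<b'$, it crosses $I$. So $a'<z<b'<b$. Then it crosses $I$ if $a'<a$, it contradicts the choice of $z$ if $a'=a$, and it crosses $(a,z)$ if $a'>a$. Hence no member of $\mathcal T$ crosses $(z,b)$, and $(z,b)\in\mathcal T$ by maximality. Finally, a proper open subinterval of $I$ which contains $z$ crosses $(a,z)$ or $(z,b)$.
\end{proof}

\noindent{\bf Algorithm (subhedging strategy):} Starting from the leaves, define for each $I=(a,b)\in\mathcal T$ a function $f_I$ which vanishes outside $I$.
\begin{description}
\item[Case 1] $b-a\le L$. Put $f_I:=g_{a,b}$ on $I$.
\item[Case 2] $b-a>L$, and $I$ has children $(a,z)$ and $(z,b)$ which both have length at most $L$. Put $\ell:=\max\{z-a,b-z\}$, $e:=b-a-L$ and
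\[
f_I:=g_{a,b}-\ell e\Lambda\ \text{ on }I,\qquad\text{where }\ \Lambda(y):=\min\Big\{\frac{y-a}{z-a},\frac{b-y}{b-z}\Big\}.
\]
\item[Case 3] $I$ has children $I'$ and $I''$, at least one of which is longer than $L$. Put $f_I:=f_{I'}+f_{I''}$.
\item[Case 4] $b-a>L$ and $I$ is a leaf. Put $f_I:=0$.
\end{description}
The output $f$ is the function which belongs to the root.

\begin{theorem}\label{thm:hedge}
The output $f$ is an arch function, and $J_f(s)\ge\gamma_L(s)$ for all $s\in S$.
\end{theorem}

\begin{proof}
\emph{Step 1: every $f_I$ is an arch function.} Cases 1 and 4 are clear. In Case 3 we use induction: the summands are nonnegative and vanish outside disjoint intervals, so their sum is their maximum. In Case 2 we have $f_I=\max\{g_{a,b'},g_{a',b}\}$ on $I$, where
\[
b':=b-\frac{\ell e}{z-a},\qquad a':=a+\frac{\ell e}{b-z}.
\]
By the definition of $\ell$, both $b'-a$ and $b-a'$ are at most $b-a-e=L$. Since $\ell\le L$, we have $\ell e\le\ell(b-a-\ell)=(z-a)(b-z)$, which gives $a<a'\le z\le b'<b$. Hence $[a,b']\cup[a',b]=[a,b]$, and $f_I=\max\{0,g_{a,b'},g_{a',b}\}$ on all of $\R$.

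\emph{Step 2: let $I=(a,b)\in\mathcal T$ be longer than $L$, let $x\in Z\cap I$, and suppose that $u:=\max\{x-a,b-x\}<L$. Then}
\begin{equation}\label{eq:claim}
f_I(x)\ge u(L-u).
\end{equation}
We use induction over the tree. Since $I$ contains a point of $Z$, it is not a leaf, so we are in Case 2 or Case 3.

In Case 2 we first show $\ell\Lambda(x)\le u$. By symmetry assume $x\le z$. If $\ell=z-a$, then $\ell\Lambda(x)=x-a\le u$. If $\ell=b-z$, then $\ell\Lambda(x)\le b-z\le b-x\le u$. It follows that
\[
f_I(x)=u(b-a-u)-e\ell\Lambda(x)\ge u(b-a-u-e)=u(L-u).
\]

In Case 3 assume by symmetry that the child $(a,z)$ is longer than $L$. It contains $x$, because $x-a\le u<L$. The number $u':=\max\{x-a,z-x\}$ satisfies $L/2<u'\le u$. Since $r\mapsto r(L-r)$ decreases on $[L/2,L]$, the induction hypothesis gives
\[
f_I(x)=f_{(a,z)}(x)\ge u'(L-u')\ge u(L-u).
\]

\emph{Step 3: conclusion.} Let $s=(a,x,b)\in S$ and $I:=I(s)$. Suppose first that $b-a>L$. Then all proper ancestors of $I$ fall under Case 3, so $f=f_I$ on $[a,b]$. In particular $f(a)=f(b)=0$. By \eqref{eq:claim} and $f_I\ge0$ we get $J_f(s)=f_I(x)\ge u(L-u)^+=\gamma_L(s)$.

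Now suppose that $b-a\le L$. Let $I^*$ be the largest member of $\mathcal T$ which contains $I$ and has length at most $L$. Either $I^*$ is the root, or its parent falls under Case 2 or 3 and all further ancestors fall under Case 3. In each of these situations $f(y)+y^2$ is affine on the closure of $I^*$. Hence $J_f(s)$ is the variance of $\kappa_s$, which is $uv=\gamma_L(s)$.
\end{proof}

A compactness argument removes the finiteness assumption. From now on the marginals are arbitrary unless we say otherwise.

\begin{corollary}\label{cor:scale}
Let $\Q\in\M(\mu,\nu)$ be nested with random split $\sigma$. Then for all $\Q'\in\M(\mu,\nu)$ and $L>0$,
\begin{equation}\label{eq:scale}
\E[\gamma_L(\sigma)]\le\E_{\Q'}[c_L(X,Y)].
\end{equation}
\end{corollary}

\begin{proof}
Let $\sigma$ take values in the nested family $S$. Consider all pairs $(f,h)\in[0,L^2/4]^\R\times[-L,L]^\R$ such that $f$ is $L$-Lipschitz and \eqref{eq:sub} holds. They form a compact set in the product topology. For each $s\in S$ the condition $J_f(s)\ge\gamma_L(s)$ defines a closed subset. By Lemma \ref{lem:sub} and Theorem \ref{thm:hedge}, any finitely many of these subsets have a common point. So some pair $(f,h)$ lies in all of them. With the disintegration $\Q'(dx,dy)=\mu(dx)\Q'_x(dy)$ we obtain
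\[
\E[\gamma_L(\sigma)]\le\E[J_f(\sigma)]=\int f\,d\mu-\int f\,d\nu=\iint\big(f(x)-f(y)\big)\,\Q'_x(dy)\,\mu(dx).
\]
For $\mu$-almost every $x$ the measure $\Q'_x$ has mean $x$. For each such $x$, inequality \eqref{eq:sub} bounds the inner integral by $\int c_L(x,y)\,\Q'_x(dy)$. Measurability of $h$ is not needed for this.
\end{proof}

\section{Price Bounds from Nested Transport Plans}\label{sec:bounds}
We now integrate \eqref{eq:scale} over the length $L$. The result is an estimate for the price bounds which can be read off from the splits of any nested plan.

\begin{theorem}\label{thm:master}
Let $\Q\in\M(\mu,\nu)$ be nested with random split $\sigma$, and write $u=u(\sigma)$, $v=v(\sigma)$. Let $\Q'\in\M(\mu,\nu)$, and let $\Psi:[0,\infty)\to[0,\infty)$ be continuous with $\Psi(0)=0$. If $\Psi$ is concave, then
\begin{equation}\label{eq:master}
\E\big[u\big(\Psi(u+v)-\Psi(u)\big)\big]\le\E_{\Q'}[c_\Psi(X,Y)].
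\end{equation}
If $\Psi$ is convex and $\nu$ has a finite second moment, the reverse inequality holds.
\end{theorem}

\begin{proof}
By \eqref{eq:gamma}, inequality \eqref{eq:scale} is \eqref{eq:master} for $\Psi(r)=\min\{r,L\}$. Monotone convergence as $L\to\infty$ gives \eqref{eq:master} for $\Psi(r)=r$. A concave $\Psi$ as in the statement has the form
\[
\Psi(r)=\theta r+\int_{(0,\infty)}\min\{r,L\}\,\lambda(dL)
\]
with $\theta\ge0$ and the $\sigma$-finite measure $\lambda=-\Psi''$. Both sides of \eqref{eq:master} are linear in $\Psi$ and all integrands are nonnegative. So the first claim follows from Tonelli's theorem.

If $\nu$ has a finite second moment, then for $\Psi(r)=r$ both sides of \eqref{eq:master} are finite and equal, by \eqref{eq:var} and $\E[uv]=\E_\Q(Y-X)^2$. Subtracting \eqref{eq:scale} yields the reverse inequality for $\Psi(r)=(r-L)^+$. A convex $\Psi$ has the form $\theta r+\int_{(0,\infty)}(r-L)^+\lambda(dL)$ with $\theta\ge0$ and $\lambda=\Psi''$, and we conclude as before.
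\end{proof}

The following marginals will show that our constants are optimal.

\begin{lemma}\label{lem:chain}
Let $t\in(0,1)$, $r>0$, $N\in\N$, and put $z_j:=rt^{N+1-j}$ for $j=1,\dots,N+1$. There are discrete probability measures $\mu\le_c\nu$, where $\mu$ has $N$ atoms, such that for every $\Psi$ which is positive on $(0,\infty)$,
\begin{equation}\label{eq:chain}
\frac{\E_{\Q_l}[c_\Psi(X,Y)]}{\E_{\Q_r}[c_\Psi(X,Y)]}
=\frac{(1-t)\sum_{j=1}^N\big(\Psi(z_j)+\Psi(z_{j+1}-z_j)\big)}{(1-t^N)\big(\Psi(z_1)+\Psi(r-z_1)\big)} .
\end{equation}
\end{lemma}

\begin{proof}
Put $\omega_j:=C/z_j$, where $C$ is such that $\omega_1+\dots+\omega_N=1$, and let
\[
\mu:=\sum_{j=1}^N\omega_j\delta_{z_j},\qquad
\nu:=(\omega_1-\omega_{N+1})\delta_0+\sum_{j=2}^{N+1}\omega_j\delta_{z_j}.
\]
The split $s_j:=(0,z_j,z_{j+1})$ satisfies $\omega_j\kappa_{s_j}=(\omega_j-\omega_{j+1})\delta_0+\omega_{j+1}\delta_{z_{j+1}}$. These measures add up to $\nu$, so $\mu\le_c\nu$. Run from the left, the algorithm uses $s_j$ with weight $\omega_j$ in round $j$, and this exhausts the atom $z_{j+1}$ of $\nu$. Run from the right, it leaves the atoms $z_N,\dots,z_2$ in place and then uses $(0,z_1,r)$ with weight $\omega_1$. By \eqref{eq:splitcost}, the two expectations are $C$ times the numerator and $C$ times the denominator on the right side of \eqref{eq:chain}.
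\end{proof}

For $p>0$, $p\ne1$, and $t\in(0,1)$ we define
\[
k_p(t):=\frac{(1-t)\big(t^{p-1}+(1-t)^{p-1}\big)}{1-t^{p-1}},
\]
and we put
\[
K_p:=\sup_{1/2\le t<1}k_p(t)\quad\text{for }1<p<2,\qquad
K_p:=\inf_{1/2\le t<1}k_p(t)\quad\text{for }p>2 .
\]
For $1<p<2$, concavity of $t^{p-1}$ gives $1-t^{p-1}\ge(p-1)(1-t)$ and $t^{p-1}+(1-t)^{p-1}\le2^{2-p}$. For $p>2$ both inequalities are reversed. Moreover $k_p(t)\to1/(p-1)$ as $t\to1$ for all $p>1$. So in both cases $K_p$ lies between $1/(p-1)$ and $2^{2-p}/(p-1)$. In particular it is positive and finite, and it tends to $1$ as $p\to2$.

\begin{theorem}\label{thm:main}
Let $\Q\in\M(\mu,\nu)$ be nested, for example a result of the greedy algorithm or a shadow coupling.
\begin{enumerate}
\item[(a)] If $1<p<2$, then
\[
\underline P_p(\mu,\nu)\le\E_\Q|Y-X|^p\le K_p\,\underline P_p(\mu,\nu).
\]
\item[(b)] If $p>2$ and $\nu$ has a finite second moment, then
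\[
K_p\,P_p(\mu,\nu)\le\E_\Q|Y-X|^p\le P_p(\mu,\nu).
\]
\item[(c)] In both cases $K_p$ is the best possible constant, even if only discrete marginals and $\Q=\Q_l$ are considered. For $0<p\le1$ the ratio $\E_{\Q_l}|Y-X|^p/\underline P_p(\mu,\nu)$ is unbounded over discrete marginals.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Psi(r)=r^{p-1}$ for $r>0$ and $\Psi(0)=0$, so that $c_\Psi(x,y)=|y-x|^p$. For a nontrivial split put $t:=u/(u+v)\in[1/2,1)$. For $p>1$, formula \eqref{eq:splitcost} gives
\begin{align*}
\int|y-x|^p\kappa_s(dy)&=(u+v)^p\,t(1-t)\big(t^{p-1}+(1-t)^{p-1}\big)\\
&=k_p(t)\,u\big(\Psi(u+v)-\Psi(u)\big).
\end{align*}
Trivial splits contribute nothing. If $1<p<2$, then $k_p(t)\le K_p$ and $\Psi$ is concave. Theorem \ref{thm:master} yields $\E_\Q|Y-X|^p\le K_p\E_{\Q'}|Y-X|^p$ for all $\Q'\in\M(\mu,\nu)$, which proves (a). If $p>2$, then $k_p(t)\ge K_p$ and $\Psi$ is convex, and (b) follows in the same way.

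For (c) we use Lemma \ref{lem:chain} with $r=1$. Let $p\ne1$. Since $z_j=tz_{j+1}$, the numerator on the right side of \eqref{eq:chain} is a geometric sum with value $k_p(t)(1-t^{N(p-1)})$. Since $z_1=t^N$, the denominator is $k_p(t^N)(1-t^{N(p-1)})$. Thus
\[
\frac{\E_{\Q_l}|Y-X|^p}{\E_{\Q_r}|Y-X|^p}=\frac{k_p(t)}{k_p(t^N)} .
\]
For $p>1$ this tends to $k_p(t)$ as $N\to\infty$. As $t$ is arbitrary, $K_p$ cannot be improved. For $p<1$ it tends to $-k_p(t)$, which goes to infinity as $t\to1$. For $p=1$ the ratio \eqref{eq:chain} equals $N(1-t)/(1-t^N)$, which is unbounded as well.
\end{proof}

\begin{remark}
Some values of $K_p$ have a closed form. With $t=\cos^2\phi$ we have $k_{3/2}(t)=(1+\cos\phi)(\cos\phi+\sin\phi)$. The derivative in $\phi$ is $2\sqrt2\cos(\frac{3\phi}2+\frac\pi4)\cos\frac\phi2$, so the maximum is at $\phi=\pi/6$. Further, $k_3(t)=2(1+t)+\frac5{1+t}-6$. This gives
\[
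K_{3/2}=\frac{5+3\sqrt3}{4},\qquad K_3=2\sqrt{10}-6 .
\]
As $p\downarrow1$ we have $(p-1)k_p(t)\to2(1-t)/\log(1/t)$ for every $t$. Together with $(p-1)K_p\le2^{2-p}$ this shows $(p-1)K_p\to2$.
\end{remark}

The failure at $p=1$ is explained by a Hardy type integral condition. It decides the question for all payoffs $c_\Psi$ which grow at least linearly and at most quadratically, in the sense of the next theorem.

\begin{theorem}\label{thm:hardy}
On $(0,\infty)$ let $\Psi$ be positive and nondecreasing, and let $\Psi(r)/r$ be nonincreasing. Let $K(\Psi)\in[1,\infty]$ be the smallest constant such that $\E_\Q[c_\Psi]\le K(\Psi)\E_{\Q'}[c_\Psi]$ for all $\mu\le_c\nu$, all nested $\Q\in\M(\mu,\nu)$ and all $\Q'\in\M(\mu,\nu)$. Then
\[
H(\Psi)\le K(\Psi)\le2H(\Psi),\qquad\text{where }\ H(\Psi):=\sup_{r>0}\frac1{\Psi(r)}\int_0^r\frac{\Psi(\xi)}{\xi}\,d\xi .
\]
\end{theorem}

\begin{proof}
Put $\tilde\Psi(r):=\int_0^r\Psi(\xi)\xi^{-1}d\xi$. For the upper estimate we may assume $H(\Psi)<\infty$. Then $\tilde\Psi$ is finite, continuous and concave with $\tilde\Psi(0)=0$. For a nontrivial split,
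\[
\frac{uv}{u+v}\big(\Psi(u)+\Psi(v)\big)\le2uv\,\frac{\Psi(u+v)}{u+v}\le2u\big(\tilde\Psi(u+v)-\tilde\Psi(u)\big).
\]
By \eqref{eq:splitcost} and Theorem \ref{thm:master} we get $\E_\Q[c_\Psi]\le2\E_{\Q'}[c_{\tilde\Psi}]\le2H(\Psi)\E_{\Q'}[c_\Psi]$.

For the lower estimate we use Lemma \ref{lem:chain}. There we have
\[
(1-t)\Psi(z_j)=t\,(z_{j+1}-z_j)\frac{\Psi(z_j)}{z_j}\ge t\int_{z_j}^{z_{j+1}}\frac{\Psi(\xi)}\xi\,d\xi .
\]
Hence \eqref{eq:chain} implies
\[
K(\Psi)\ge\frac{t}{\Psi(z_1)+\Psi(r)}\int_{z_1}^r\frac{\Psi(\xi)}\xi\,d\xi .
\]
Letting first $N\to\infty$ and then $t\to1$, we obtain $K(\Psi)\ge\tilde\Psi(r)/(\Psi(0+)+\Psi(r))$ for all $r>0$. If $\Psi(0+)=0$, this is the claim. Otherwise $\tilde\Psi(r)=\infty$ and thus $K(\Psi)=\infty$.
\end{proof}

Next, let $W_p$ be the Wasserstein distance of order $p$ and let $m_p(\nu):=\min_{k\in\R}(\int|y-k|^p\nu(dy))^{1/p}$. By \cite[Prop.~1]{JM22}, for each $p\ge1$ there is a finite constant $D_p$ such that $\underline P_p(\mu,\nu)\le D_pW_p(\mu,\nu)m_p(\nu)^{p-1}$ whenever $\mu\le_c\nu$ have finite $p$-th moments. Together with Theorem \ref{thm:main}(a), this gives the martingale Wasserstein inequality for the left-curtain coupling and all other shadow couplings.

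\begin{corollary}
Let $1<p<2$ and let $\mu\le_c\nu$ have finite $p$-th moments. Then every nested $\Q\in\M(\mu,\nu)$ satisfies
\[
\E_\Q|Y-X|^p\le K_pD_p\,W_p(\mu,\nu)\,m_p(\nu)^{p-1}.
\]
\end{corollary}

For $p=1$ no such inequality holds for $\Q_l$, by Theorem \ref{thm:main}(c) and $W_1\le\underline P_1$.

\begin{remark}\label{rem:other}
(a) For $p>2$ and discrete marginals, $((x-y)^+)^p+\varepsilon xy^2$ satisfies the generalized Spence Mirrlees condition of \cite[Thm.~4.2]{BS} for every $\varepsilon>0$. Letting $\varepsilon\to0$ shows that $\Q_l$ maximizes the expectation of $((X-Y)^+)^p$. By symmetry $\Q_r$ maximizes that of $((Y-X)^+)^p$. So the better of these two plans attains at least $\frac12P_p(\mu,\nu)$. Since $K_3<\frac12$, this is false for $\Q_l$ alone. For $1<p<2$ the two one-sided payoffs violate the condition, and the argument is not available.

(b) Nested plans do not approximate the price bound at the other end of the interval. Let $\mu$ be uniform on $\{1,\dots,N\}$, $N\ge2$, and let $\nu$ be the distribution after one step of a simple symmetric random walk. The walk itself is a plan with $|Y-X|=1$. A second plan uses the splits $(0,1,N+1)$ and $(0,N,N+1)$ with weight $\frac1{2N}$ each and leaves all other mass in place. Its value is $(1+N^{p-1})/(N+1)$. By Theorem \ref{thm:main}, as $N\to\infty$ the value of every nested plan tends to $0$ if $1<p<2$ and to $\infty$ if $p>2$.
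\end{remark}

\section{The Online Problem}\label{sec:online}
When the greedy algorithm transports an atom, it does not use any information about the other atoms of $\mu$. This suggests the following problem. A discrete probability measure $\nu$ is known in advance. Finitely many portions $w_1\delta_{x_1},w_2\delta_{x_2},\dots$ are revealed one at a time, and locations may repeat. All that is known about them is that their sum $\mu$ satisfies $\mu\le_c\nu$. A \emph{rule} has to answer portion $j$ at once with a measure $\eta_j$ of mass $w_j$ and barycenter $x_j$ such that $\eta_1+\dots+\eta_j\le\nu$. It is \emph{admissible} if it can do so for every such sequence. Its result is then the plan $\sum_j\delta_{x_j}\otimes\eta_j\in\M(\mu,\nu)$. Its \emph{competitive ratio} is the supremum, over all $\nu$ and all sequences with $\mu\ne\nu$, of the expectation of $|Y-X|^p$ under this plan divided by $\underline P_p(\mu,\nu)$.

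The \emph{greedy rule} performs rounds of the algorithm of Section \ref{sec:greedy} with $x=x_j$ until portion $j$ is used up, where $w$ is capped by what is left of the portion. The uniqueness statement below is a form of the minimality of shadows in \cite{BJ16}.

\begin{theorem}
The greedy rule is the only admissible rule. Its competitive ratio is $K_p$ for $1<p<2$ and infinite for $0<p\le1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:greedy} and its proof, the greedy rule is admissible and produces a nested plan. If the atoms arrive in increasing order, this plan is $\Q_l$. So the competitive ratio follows from Theorem \ref{thm:main}.

Let $\eta$ and $\eta'$ be the answers of two admissible rules to the first portion $w\delta_x$. Since $w\delta_x+(\nu-\eta')\le_c\nu$, the sequence may continue with the atoms of $\nu-\eta'$. The first rule has to cope with this continuation, so $\nu-\eta'\le_c\nu-\eta$. This means $C_\eta\le C_{\eta'}$. By symmetry the two functions agree, and hence $\eta=\eta'$. The portions which can follow are exactly those whose sum is below $\nu-\eta$ in the convex order. Up to normalization this is a problem of the same kind, and uniqueness follows by induction.
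\end{proof}

\section{An Example}\label{sec:example}
We illustrate both algorithms with the marginals of Lemma \ref{lem:chain} for $t=\frac12$, $r=8$ and $N=3$, that is,
\[
\mu=\frac47\delta_1+\frac27\delta_2+\frac17\delta_4,\qquad
\nu=\frac12\delta_0+\frac27\delta_2+\frac17\delta_4+\frac1{14}\delta_8 .
\]
Run from the left, the greedy algorithm uses the splits $(0,1,2)$, $(0,2,4)$ and $(0,4,8)$ with weights $\frac47$, $\frac27$ and $\frac17$. Run from the right, it leaves the atoms $4$ and $2$ in place and uses $(0,1,8)$ with weight $\frac47$.

We construct the subhedging strategy which belongs to $\Q_l$ for $L=3$. Here $Z=\{0,1,2,4,8\}$. The root $(0,8)$ has the children $(0,4)$ and $(4,8)$ and falls under Case 3. The leaf $(4,8)$ falls under Case 4. The interval $(0,4)$ falls under Case 2 with $z=2$, $\ell=2$ and $e=1$. We obtain
\[
f(y)=\max\{0,\ y(3-y),\ (y-1)(4-y)\},
\]
which is shown in Figure \ref{fig:arch}. Since $f(1)=f(2)=2$ and $f(0)=f(4)=f(8)=0$, the three splits have $J_f=1,2,0$. These are exactly the values of $\gamma_3$. The price of the strategy is $\int f\,d\mu-\int f\,d\nu=\frac87$.

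\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.9]
\draw (-0.5,0)--(8.5,0);
\foreach \z in {0,1,2,4,8} {\draw (\z,0.1)--(\z,-0.1); \node at (\z,-0.4) {$\z$};}
\draw[very thick] (-0.5,0)--(0,0);
\draw[very thick,domain=0:2] plot (\x,{\x*(3-\x)});
\draw[very thick,domain=2:4] plot (\x,{(\x-1)*(4-\x)});
\draw[very thick] (4,0)--(8.5,0);
\draw[dashed,domain=2:3] plot (\x,{\x*(3-\x)});
\draw[dashed,domain=1:2] plot (\x,{(\x-1)*(4-\x)});
\end{tikzpicture}
\caption{The arch function for $L=3$.}\label{fig:arch}
\end{figure}

For $\Psi(r)=r^{p-1}$ and the plan $\Q_l$, the left side of \eqref{eq:master} equals $\frac47(8^{p-1}-1)$. Moreover $\E_{\Q_l}|Y-X|^p=\frac17(4+2\cdot2^p+4^p)$. So the three rounds of the algorithm alone show that
\[
1.04<\frac47(\sqrt8-1)\le\underline P_{3/2}(\mu,\nu)\le\frac{12+4\sqrt2}{7}<2.53
\]
and $12\le P_3(\mu,\nu)\le36$. The plan $\Q_r$ has the values $\frac12(1+\sqrt7)\approx1.82$ for $p=\frac32$ and $25$ for $p=3$. Thus $\Q_l$ is not optimal for either payoff, and for $p=3$ three atoms are enough to make it lose more than half of the upper price bound.

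\begin{thebibliography}{99}
\bibitem{BS} N. B\"auerle and D. Schmithals, \emph{Martingale optimal transport in the discrete case via simple linear programming techniques}, Math. Methods Oper. Res. 90 (2019). arXiv:1902.02503.

\bibitem{BHP} M. Beiglb\"ock, P. Henry-Labord\`ere and F. Penkner, \emph{Model-independent bounds for option prices: a mass transport approach}, Finance Stoch. 17 (2013), 477--501.

\bibitem{BJ16} M. Beiglb\"ock and N. Juillet, \emph{On a problem of optimal transport under marginal martingale constraints}, Ann. Probab. 44 (2016), 42--106.

\bibitem{BJ21} M. Beiglb\"ock and N. Juillet, \emph{Shadow couplings}, Trans. Amer. Math. Soc. 374 (2021). Statement numbers refer to the preprint arXiv:1609.03340.

\bibitem{GO} G. Guo and J. Ob\l\'oj, \emph{Computational methods for martingale optimal transport problems}, Ann. Appl. Probab. 29 (2019). arXiv:1710.07911.

\bibitem{GL} A. Gupta and K. Lewi, \emph{The online metric matching problem for doubling metrics}, Proceedings of ICALP 2012, 424--435.

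\bibitem{HT} P. Henry-Labord\`ere and N. Touzi, \emph{An explicit martingale version of the one-dimensional Brenier theorem}, Finance Stoch. 20 (2016), 635--668.

\bibitem{Ho} D. Hobson, \emph{Robust hedging of the lookback option}, Finance Stoch. 2 (1998), 329--347.

\bibitem{HK} D. Hobson and M. Klimmek, \emph{Robust price bounds for the forward starting straddle}, Finance Stoch. 19 (2015), 189--214.

\bibitem{HN} D. Hobson and A. Neuberger, \emph{Robust bounds for forward start options}, Math. Finance 22 (2012), 31--56.

\bibitem{JM20} B. Jourdain and W. Margheriti, \emph{A new family of one dimensional martingale couplings}, Electron. J. Probab. 25 (2020). arXiv:1808.01390.

\bibitem{JM22} B. Jourdain and W. Margheriti, \emph{Martingale Wasserstein inequality for probability measures in the convex order}, Bernoulli 28 (2022). Statement numbers refer to the preprint arXiv:2011.11599.

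\bibitem{JS} B. Jourdain and K. Shao, \emph{Non-decreasing martingale couplings}, arXiv:2305.00565.

\bibitem{OS} A. Ottolini and S. Steinerberger, \emph{Greedy matching in optimal transport with concave cost}, arXiv:2307.03140.

\bibitem{PS} E. Peserico and M. Scquizzato, \emph{Matching on the line admits no $o(\sqrt{\log n})$-competitive algorithm}, Proceedings of ICALP 2021.

\bibitem{St} V. Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist. 36 (1965), 423--439.
\end{thebibliography}
\end{document}
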